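# On the Cost of Non-determinism in Recurrent Neural Language Models: Four Empty Symbols for Finite Automata, Linearly Many for One Counter

Claude

*Autonomous unpublished manuscript*

## Abstract

Nowak et al. (2023) show that recurrent neural language models (RLMs) simulate deterministic real-time machines. They also introduce RLMs that can emit an empty symbol ε, which lets a model hide random choices. We ask how many empty symbols non-determinism requires. The direct simulation spends a number linear in the length of the string. We show that every trim probabilistic finite-state automaton with rational weights is represented exactly by a model that emits **at most four** empty symbols on every run. The model is that of Nowak et al.: one saturated-sigmoid layer, exact rational arithmetic, and a linear readout with sparsemax. Zero empty symbols do not suffice, even for two states. The upper bound fails once the automaton has a counter. If a certain two-state automaton first announces the length $n$ of its output, every piecewise-affine network that represents it needs $\Omega(n)$ empty symbols on average, even with real weights. This order of growth is optimal.

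## 1 Introduction

A **recurrent neural language model** (RLM) writes a string by sampling one symbol at a time and feeding it back into a recurrent neural network (RNN). The sampled symbols are its only randomness, so the text written so far determines its state. A non-deterministic probabilistic automaton, in contrast, makes choices that the text does not reveal.

Building on Siegelmann and Sontag (1992), Nowak et al. (2023) compare two kinds of RLM with probabilistic Turing machines. For real-time RLMs, their simulation requires a deterministic machine. Their εRLMs may also emit any number of empty symbols, which are erased afterwards. They ask what real-time RLMs can represent, and where non-deterministic probabilistic finite-state automata (PFSAs) fit among these models.

Later work reaches PFSAs by changing the model. Heaviside RNNs capture only the deterministic ones (Svete and Cotterell, 2023). Svete et al. (2024) represent all trim PFSAs in real time, but their exact constructions apply an $\ell_1$-normalization or a logarithm to the hidden state. With a ReLU network as the output function, they obtain an approximation. Nowak et al. (2024) use a chain of thought that records the automaton's state at every position. To our knowledge, every previous exact simulation of general PFSAs with a linear readout hides a number of choices that grows linearly with the length of the string.

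We keep the original model and measure the distance between its two versions: *how many empty symbols does an RLM need to simulate a non-deterministic machine exactly?* Table 1 summarizes the answers.

| Machine | Empty symbols that suffice | Empty symbols that some machine requires |
|---|---|---|
| Deterministic, real-time | 0 (Nowak et al., 2023) | 0 |
| Trim PFSA | 4 (Theorem 1) | at least 1 (Proposition 1) |
| Real-time, with one counter or two stacks | $O(n)$ (Proposition 2) | $\Omega(n)$ (Theorem 2) |

*Table 1: The cost of exact simulation on strings of length $n$, for rationally weighted machines and sparsemax RLMs.*

The constant four depends on neither the automaton nor the string. The construction hides one random threshold and uses it throughout the run. It relies on the automaton's ability to stop, and the lower bound shows that this reliance is necessary. The same two-state source costs $O(1)$ empty symbols when it stops at a random time, and $\Theta(n)$ when that time is printed first.

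## 2 Preliminaries

### 2.1 Recurrent Neural Language Models

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. We reserve ε for the empty *symbol* and write $\langle\rangle$ for the empty string. The **saturated sigmoid** is $\sigma(x)=\min(1,\max(0,x))$.

**Definition 1** (Nowak et al., 2023). A **simple RNN** has rational parameters, a rational initial state, and the update
$$\mathbf h_t=\sigma(\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf r(y_t)+\mathbf b).$$
An **εRLM** draws $y_{t+1}\in\overline\Sigma\cup\{\varepsilon\}$ from $\mathrm{sparsemax}(\mathbf E\mathbf h_t)$, with $\mathbf E$ rational, until it draws EOS.

The sequence drawn is a **run**. Deleting ε and EOS gives its **output**. The model **represents** a distribution $p$ on $\Sigma^*$ if it outputs each $w$ with probability $p(w)$; this is weak equivalence. Sparsemax is piecewise affine and fixes the probability simplex (Martins and Astudillo, 2016).

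Our lower bounds hold for a larger class.

**Definition 2.** A **piecewise-affine εRLM** has a state in $\mathbb R^D$, one update map for each symbol, and a map from states to next-symbol distributions. Each map is affine, with real coefficients, on every part of some finite partition of $\mathbb R^D$.

This covers Definition 1, as well as deep ReLU or Heaviside networks with sparsemax outputs.

### 2.2 Probabilistic Finite-state Automata

**Definition 3.** A **PFSA** with $d$ states consists of a row vector $\alpha$, matrices $M_a$ for $a\in\Sigma$, and a column vector $\rho$, all non-negative and rational. With $M=\sum_aM_a$, we require $\alpha\mathbf 1=1$ and $M\mathbf 1+\rho=\mathbf 1$.

Write $M_w=M_{w_1}\cdots M_{w_n}$. The automaton defines $p(w)=\alpha M_w\rho$. We assume it is **trim**, so that halting is reachable from every state. Then $M^k\mathbf 1$ decays exponentially, $p$ is a probability distribution, and $P(w)=\alpha M_w\mathbf 1$ is the probability of the prefix $w$.

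### 2.3 Piecewise-linear Systems

A function is **PL** if it is built from rational affine functions by maxima, minima and rational linear combinations. PL functions are continuous.

**Definition 4.** A **PL system** has a state in a cube $[0,1]^N$, a rational initial state, a PL update map for each input symbol, and a PL output map with coordinates in $[0,1]$.

A PL system can contain a finite control. It stores the control state as a one-hot vector and selects among values in $[0,1]$ by summing terms $\min(\text{bit},\text{value})$.

## 3 An Upper Bound

We first describe what a simple RNN can compute without spending empty symbols (§3.1). We then rewrite a PFSA so that it decides in advance when to stop (§3.2), and combine the two (§3.3).

### 3.1 Computing in Real Time

**Lemma 1.** *For every PL system there are a simple RNN and a rational matrix $\mathbf E$ such that, after every input string, $\mathbf E\mathbf h$ equals the output of the system.*

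See Appendix A for the proof.

We will track vectors whose coordinates can be arbitrarily large or small. Two kinds of function can be read from such a vector. Fix a power of two $\Lambda\ge16$, and write $|\mathbf y|$ for the sum of the coordinates of a non-negative vector $\mathbf y$.

- The **capped** functions form the smallest class that is closed under $+,-,\times,\min$ and contains the rational constants and all $\min(\ell,1)$, where $\ell$ is a linear form with non-negative rational coefficients.
- A **shell** is a set $\{\mathbf y\ge0:1/C<|\mathbf y|<C\}$. For a PL function $f$ with values in $[0,1]$ that vanishes outside a shell, put $\hat f(\mathbf y)=\max_{k\in\mathbb Z}f(\Lambda^k\mathbf y)$. A PL function of finitely many such $\hat f$ is **scale-free**.

A scale-free function is unchanged when $\mathbf y$ is multiplied by $\Lambda$. On any given shell it agrees with a capped function, since only finitely many $k$ contribute there.

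**Lemma 2.** *Let a finite control update a row vector $\xi\in\mathbb Q_{\ge0}^d$ at each step, either by multiplying it by a non-negative rational matrix or by resetting it to a constant. Fix finitely many capped functions of $\xi$, and finitely many scale-free functions of vectors $\xi A$ with $A$ non-negative and rational. Then some PL system maintains a state of which all these values are PL functions.*

See Appendix B for the proof. Lemma 2 provides multiplication but no division. Without division, we can still sample approximately from an unnormalized distribution.

**Lemma 3.** *Let $K\ge1$, $\mathcal U=\Sigma^{<2K}$ and $0<\beta<1$. For non-zero $\mathbf y\in\mathbb R_{\ge0}^{\mathcal U}$, there is a distribution $r(\mathbf y)$ on $\mathcal U$ with*
$$(1-\beta)\,r_u(\mathbf y)\le y_u/|\mathbf y|\qquad(u\in\mathcal U).$$
*It can be sampled symbol by symbol, ending in EOS, with next-symbol probabilities that are scale-free functions of $\mathbf y$.*

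See Appendix C for the proof.

### 3.2 Stopping in Advance

We cut the output into blocks of length $K$. At each position, some probability mass *exits*, meaning that it commits to a short remaining string $u$. The rest survives. The next lemma arranges that the surviving mass shrinks at every symbol relative to one fixed proposal $V$, whatever the state of the automaton.

**Lemma 4.** *For every trim PFSA there are $K\ge2$, a rational $\lambda\in(1,2]$, a positive rational distribution $V$ on $\Sigma^K$, and non-negative rational column vectors $\mathbf s(v)$ and $\mathbf c(v,u)$, with $u\in\mathcal U=\Sigma^{<2K}$, such that:*

1. *$\mathbf s(\langle\rangle)=M^K\mathbf 1$, and $\mathbf s(v)=M_vM^K\mathbf 1$ for $|v|=K$.*
2. *For $|v|<K$ and $a\in\Sigma$, we have $\mathbf s(va)\le V(a\mid v)\,\mathbf s(v)/\lambda$ coordinatewise.*
3. *For $|v|<K$, we have $\mathbf s(v)=\sum_a\mathbf s(va)+\sum_u\mathbf c(v,u)$.*
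4. *The sum of $\mathbf c(v,u)$ over $vu=z$ with $|v|<K$ is $M_z\rho$ if $K\le|z|<2K$, and zero otherwise.*

See Appendix D for the proof.

### 3.3 Simulating PFSAs

**Theorem 1.** *Every trim PFSA with rational weights is represented by an εRLM, in the sense of Definition 1, whose runs of positive probability each contain at most four ε's.*

The starting point is the auxiliary variable of rejection and slice sampling (Devroye, 1986; Neal, 2003). Draw a threshold uniformly from $(0,1]$, and follow $V$ while the ratio of surviving mass to proposal mass exceeds it. This ratio falls by a factor of at least $\lambda$ at each step, so it suffices to know a narrow band containing the threshold. The positions of two ε's encode the band. A third ε announces the exit, after which the remaining string is sampled approximately. A fourth corrects the approximation exactly, as in the composition method for random variates (Devroye, 1986).

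*Proof.* **Constants.** Apply Lemma 4. Let $\mu\le1$ be a positive lower bound on the positive entries of $\alpha$, the $M_a$ and the $\mathbf s(v)$. Choose a power of two $\Lambda\ge\max(16,\mu^{-4})$ and rationals
$$1/\Lambda=b_0<b_1<\dots<b_k=1\quad\text{with}\quad(b_i/b_{i-1})^3\le\lambda.$$
The **bands** $\Lambda^{-e}(b_{i-1},b_i]$, for $e\in\mathbb Z$ and $1\le i\le k$, partition $(0,\infty)$. Write $|I|$ for the length of a band $I$, and $I^+$ for the band just above it. Thus $\sup I^{++}\le\lambda\inf I$. Put
$$\omega=\min_i(b_i/b_{i-1}-1),\qquad\beta=\frac{\omega}{\lambda|\mathcal U|},\qquad m=k|\mathcal U|.$$
Let $T\ge2m+3$ be a multiple of $K$.

**Surviving and exiting mass.** Consider strings $w$ with $|w|\ge T$ whose first $T$ symbols have positive prefix probability. Write $w=w_0v$, where $K$ divides $|w_0|$ and $|v|<K$. Define
$$A(w)=\alpha M_{w_0}\mathbf s(v),\qquad c_u(w)=\alpha M_{w_0}\mathbf c(v,u).$$
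There is one exception. For $|w|=T$, set $A(w)=P(w)$, and add $p(wu)$ to $c_u(w)$ for every $|u|<K$.

Set $V(w)=P(w)$ for $|w|=T$, and $V(wa)=V(w)V(a\mid v)$ thereafter. Finally, put $B(w)=A(w)/V(w)$ and $C(w)=\sum_uc_u(w)$. Lemma 4 gives
$$A(w)=\sum_aA(wa)+C(w),\qquad B(wa)\le B(w)/\lambda,\tag{1}$$
$$p(z)=\sum_{wu=z,\ |w|\ge T}c_u(w)\qquad(|z|\ge T).\tag{2}$$
For (2), strings shorter than $T+K$ are covered by the exception. Every longer string has exactly one block boundary $w_0$ with $K\le|z|-|w_0|<2K$.

It follows from (1) that $B(w)\le1$ and $(1-1/\lambda)A(w)\le C(w)\le A(w)$. Moreover,
$$B(w)>0\quad\Longrightarrow\quad B(w)\ge A(w)\ge\mu^{|w|+2}\ge\Lambda^{-|w|/2}.\tag{3}$$

**Band weights.** For each band $I$, define
$$g_I(w)=\frac{|I\cap(0,B(w)]|}{|I|},\qquad\theta_I(w)=g_{I^+}(w)-g_{I^{++}}(w)\ge0.$$
If $g_I(wa)>0$, then $B(w)>\lambda\inf I\ge\sup I$, so $g_I(w)=1$. Hence
$$g_I(w)\,g_I(wa)=g_I(wa).\tag{4}$$
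When $B(w)>0$, the sum $\sum_I\theta_I(w)$ telescopes to 1. If $\theta_I(w)>0$, then $\sup I<B(w)<\lambda\inf I$, and therefore
$$I\subseteq(0,1],\qquad g_I(w)=1,\qquad g_I(wa)=0\ \text{ for all }a,\qquad B(w)\le\lambda|I|/\omega.\tag{5}$$

For $B(w)>0$, let $r(w)$ be the distribution that Lemma 3 gives for the vector $(c_u(w)/V(w))_u$. Define
$$\Delta_u(w)=c_u(w)-(1-\beta)C(w)\,r_u(w),\qquad\psi_{I,u}(w)=\frac{|\mathcal U|\,\theta_I(w)\,\Delta_u(w)}{V(w)\,|I|}.$$
The $\Delta_u(w)$ are non-negative and sum to $\beta C(w)\le\beta V(w)B(w)$. By (5) and the choice of $\beta$, we have $0\le\psi_{I,u}(w)\le1$.

**The sampling procedure.** Number the pairs $(i,u)$ by $j=1,\dots,m$. First draw a **label** $(e,j)$, with $e\ge0$. It specifies a band $I=\Lambda^{-e}(b_{i-1},b_i]$ and a string $u\in\mathcal U$, and it has probability $|I|/|\mathcal U|$.

Step $t$ begins when the output $w$ has length $t$. Steps $e$ and $e+j$ are **marked**. The label is **known** at step $t$ if $t>e+j$. Step $t$ proceeds as follows.

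- If $t<T$, draw a symbol of $\overline\Sigma$ from the automaton's next-symbol distribution. Emit it, preceded by ε if the step is marked.
- If $t\ge T$, emit each $a\in\Sigma$ with probability $V(a\mid v)\,g_I(wa)$, preceded by ε if the step is marked. With the remaining probability, **exit**:
  - If the label is not known, emit εε, then a string drawn from $r(w)$, then EOS.
  - If the label is known, emit ε. With probability $\psi_{I,u}(w)$, continue with $\varepsilon\,u\,\mathrm{EOS}$. Otherwise, continue with a string drawn from $r(w)$ and then EOS.

A run contains at most two marks and at most two further ε's.

All labels that are not yet known behave alike, apart from their marks. Indeed, if $T\le t\le e+j$, then
$$\sup I^{++}\le\Lambda^{1-e}\le\Lambda^{1+m-t}\le\Lambda^{-(t+1)/2}.$$
By (3), whenever $B(w)>0$, such a label satisfies
$$g_I(wa)=\mathbb 1[B(wa)>0],\qquad\theta_I(w)=0.\tag{6}$$

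**The procedure outputs $p$.** The probability of drawing a given label and reaching $w$ without exiting is
$$V(w)\,|I|\,g_I(w)/|\mathcal U|.$$
This holds at $|w|=T$, where $B(w)=1$, and (4) gives the inductive step. Summing over labels gives $V(w)B(w)=A(w)$. By (1), the procedure exits at $w$ with probability $C(w)$.

A label with $\theta_I(w)>0$ is known, by (6). By (5), the probability of drawing it and exiting at $w$ is exactly $V(w)|I|/|\mathcal U|$. The probability of exiting at $w$ and taking the branch $\varepsilon\,u\,\mathrm{EOS}$ is thus
$$\sum_I\frac{V(w)|I|}{|\mathcal U|}\,\psi_{I,u}(w)=\Delta_u(w)\sum_I\theta_I(w)=\Delta_u(w).$$
The remaining exit mass is $(1-\beta)C(w)$, and all of it follows $r(w)$. So the procedure exits at $w$ and appends $u$ with probability
$$\Delta_u(w)+(1-\beta)C(w)\,r_u(w)=c_u(w).$$
By (2), strings of length at least $T$ have the right probability. Shorter strings have it by construction.

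**A simple RNN implements the procedure.** The network never draws the label explicitly. It computes the procedure's next-symbol distribution conditioned on the run so far. By Lemma 1, it suffices to do this with a PL system on all run prefixes of positive probability, since sparsemax then acts as the identity.

The first $T$ steps involve finitely many run prefixes, whose rational conditional probabilities we store in the finite control. Afterwards, the control stores:

- the partial block $v$, whether $|w|=T$, and the support of $\alpha M_{w_0}$;
- the number of marks, and either the time since the first mark or, after the second, the number $j$;
- the number of ε's just emitted and, after an exit, everything emitted since.

This information is finite and is determined by the run. Before the second mark, one ε signals a mark and two signal an exit. After the second mark, any ε signals an exit.

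Using Lemma 2, we also track
$$\xi=\Lambda^{e'}\alpha M_{w_0}/V(w),$$
where $e'=|w|$ before the first mark and $e'=e$ after it. This vector is loaded at step $T$, updated by non-negative rational matrices, and frozen at the exit. The vector $\mathbf y=\Lambda^{e'}(c_u(w)/V(w))_u$ has the form $\xi A$, with $A$ determined by the control. Scale-free functions ignore the factor $\Lambda^{e'}$, so the next-symbol probabilities of $r(w)$ are available on every run.

*Suppose the label is not known.* By (6), all labels consistent with the marks so far give the run the same likelihood. The conditional probability that the current step is marked is therefore $1-1/\Lambda$ before the first mark. After it, that probability is $\Pr[j=t-e\mid j\ge t-e]$, because $e$ and $j$ are independent. The control also determines which $B(wa)$ are positive. So the probabilities of continuing with $a$, with $\varepsilon a$, and with εε are rational constants determined by the control. The same holds for the resulting next-symbol probabilities.

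*Suppose the label is known.* The numbers $\Lambda^eB(w)$ and $\Lambda^eB(wa)$ are non-negative linear forms in $\xi$. Hence $g_I(wa)$ and $\theta_I(w)$ are capped functions of $\xi$. Furthermore,
$$\psi_{I,u}(w)=\frac{|\mathcal U|}{b_i-b_{i-1}}\,\theta_I(w)\,\bigl(y_u-(1-\beta)\,|\mathbf y|\,r_u(\mathbf y)\bigr).$$
Where $\theta_I(w)>0$, we have $(1-1/\lambda)/\Lambda\le|\mathbf y|\le\lambda$. In this range, $y_u$, $|\mathbf y|$ and the next-symbol probabilities of $r$ agree with capped functions. So does $r_u(\mathbf y)$, a product of those probabilities. Consequently $\psi_{I,u}(w)$ is capped, and so is its product with any next-symbol probability of $r$.

After the exit ε, the probability of another ε is $\psi_{I,u}$. The probability of $a\in\overline\Sigma$ is $r(a\mid\langle\rangle)-\psi_{I,u}\,r(a\mid\langle\rangle)$. Lemma 2 supplies all these values, and the branch that writes $u$ is deterministic. ∎

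In particular, the model writes every string of length $n$, including its EOS, in at most $n+5$ steps.

## 4 A Lower Bound

We now show that the empty symbols cannot all be removed, and that Theorem 1 does not extend to machines with a counter.

### 4.1 A Two-state Source

Consider a source with two states and a uniformly random initial state. The first state emits 0 and stays put with probability $1/2$. The second does so with probability $1/4$. Otherwise, the source emits 1 and moves to a uniformly random state. After $10^r$, the next symbol is 0 with probability
$$q(r)=\frac{2^{-r-1}+4^{-r-1}}{2^{-r}+4^{-r}}=\frac12-\frac1{4(2^r+1)}.$$
Let $\nu_n$ be the law of the first $n$ symbols.**Definition 5.** For $n\ge0$ and $w\in\{0,1\}^n$, let
$$p_{\mathrm{fin}}(w)=p_{\mathrm{cnt}}(\mathtt x^n\#\,w)=2^{-n-1}\nu_n(w).$$

The first distribution is generated by a trim two-state PFSA. The second is generated in real time by a pushdown automaton that uses its stack as a counter.

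The next lemma is a piecewise version of the Hankel-rank argument that Merrill et al. (2020) apply to RNNs.

**Lemma 5.** *Let $F:\mathbb R^D\to\mathbb R^D$ and $G:\mathbb R^D\to\mathbb R$ be piecewise affine with finitely many pieces. There are $L$ and $\gamma>0$ such that, for every $\mathbf h$, some $r<L$ satisfies $|G(F^r(\mathbf h))-q(r)|\ge\gamma$.*

*Proof.* The map $\mathbf h\mapsto(G(F^j(\mathbf h)))_{j=0}^{D+1}$ is piecewise affine, say with $N$ pieces. Among $r=0,\dots,N(D+1)$, there are distinct $r_0,\dots,r_{D+1}$ for which the points $F^{r_i}(\mathbf h)$ lie in one piece. The rows of the $(D+2)\times(D+2)$ matrix
$$\bigl(\tfrac12-G(F^{r_i+j}(\mathbf h))\bigr)_{i,j}$$
are values of a single affine map on $\mathbb R^D$, so this matrix is singular.

The matrix with entries
$$\frac12-q(r_i+j)=\frac{2^{-j}}{4(2^{r_i}+2^{-j})}$$
is a Cauchy matrix with rescaled columns, so it is non-singular. There are finitely many choices of the $r_i$, and each gives a matrix at positive entrywise distance from the singular matrices. Let $\gamma$ be the least of these distances, and let $L=(N+1)(D+1)+1$. ∎

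**Proposition 1.** *Every piecewise-affine εRLM that represents $p_{\mathrm{fin}}$ emits ε with positive probability.*

*Proof.* Otherwise its next-symbol probabilities equal those of $p_{\mathrm{fin}}$, so it assigns probability $q(r)/2$ to 0 after $10^r$. This contradicts Lemma 5, with $F$ the update for 0 and $G$ twice the probability of 0. ∎

### 4.2 Adding a Counter

**Theorem 2.** *For every piecewise-affine εRLM that represents $p_{\mathrm{cnt}}$, there is $\delta>0$ with the following property. For all sufficiently large $n$, conditioned on the output beginning with $\mathtt x^n\#$, the expected number of ε's in the run exceeds $\delta n$.*

Few empty symbols carry little information. As in the converse for Wyner's (1975) common information, the network's state then says little about the next block beyond what the text says. The network must therefore approximate $q$, which Lemma 5 forbids.

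*Proof.* Take $L$ and $\gamma$ from Lemma 5, with $F$ the update for 0 and $G$ the probability of 0. Let $n\ge2(L+1)$, and condition throughout on the prefix $\mathtt x^n\#$. Suppose the expected number of ε's is at most $\delta n$.

Let $Z$ list the numbers of ε's preceding each of the $2n+1$ output symbols and EOS. A non-negative integer variable with mean $x$ has entropy at most
$$\eta(x)=(1+x)\ln(1+x)-x\ln x.$$
Since $\eta$ is concave and increasing, $H(Z)\le(2n+2)\eta(\delta)\le4n\eta(\delta)$.

From the output after $\#$, take consecutive blocks $W_1,\dots,W_k$ of length $L+1$, where $k=\lfloor n/(L+1)\rfloor\ge n/(2L+2)$. Let $R_i$ be the run up to the last output symbol before $W_i$. It is a function of $Z$ and $W_{<i}$, so
$$\sum_iI(R_i;W_i\mid W_{<i})\le\sum_iI(Z;W_i\mid W_{<i})\le H(Z).$$
Let $E_i$ be the event that an ε occurs between the end of $R_i$ and the end of $W_i$. Then $\sum_i\Pr[E_i]\le\delta n$.

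By averaging, there are an index $i$ and a value $R$ of $R_i$, of positive probability, with
$$\mathrm{KL}\bigl(\mathrm{law}(W_i\mid R)\,\big\|\,\mathrm{law}(W_i\mid W_{<i})\bigr)+\Pr[E_i\mid R]\le\zeta,$$
where $\zeta=(2L+2)(4\eta(\delta)+\delta)$ and $W_{<i}$ has the value determined by $R$.

Because $R$ already contains the whole prefix $\mathtt x^n\#$, conditioning on it amounts to starting the network in the state reached after $R$. Let $v$ be a prefix of $10^L$. By Pinsker's inequality, the probability that the next $|v|$ emissions are exactly $v$, with no ε, is within $\zeta+\sqrt\zeta$ of
$$\Pr[W_i\text{ begins with }v\mid W_{<i}].$$
These last probabilities are at least $4^{-L-1}$, and the ratio of those for $10^{r+1}$ and $10^r$ is $q(r)$.

Let $\mathbf h$ be the state after $R\,1$. Taking ratios shows that $\max_{r<L}|G(F^r(\mathbf h))-q(r)|$ is bounded by a quantity that tends to zero with $\delta$, independently of $n$. For small enough $\delta$ it is below $\gamma$, a contradiction. ∎

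The order of growth in Theorem 2 is optimal. The matching construction is the direct one.

**Proposition 2.** *Every real-time, rationally weighted probabilistic two-stack pushdown automaton has a weakly equivalent εRLM that emits $O(n)$ ε's on outputs of length $n$.*

*Proof.* With the stack encoding of Siegelmann and Sontag (1992), reading the top symbols and applying a given transition are PL operations. Number the transitions available in the current configuration. With the probability of transition $j$, emit $j-1$ ε's and then that transition's symbol. The required next-symbol probabilities are rational constants, and the number of ε's identifies the transition to apply. Emit EOS in the final state. Lemma 1 gives the network. ∎

## 5 Open Questions

The order of growth is now settled in every row of Table 1. The constants are not.

**Question 1.** What is the least number of empty symbols that suffices for all trim PFSAs? It lies between one and four.

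**Question 2.** Does some real-time machine require $\delta n$ empty symbols for a constant $\delta>0$ that is independent of the network?

## 6 Discussion and Conclusion

The real-time simulation of Nowak et al. (2023) cannot be extended to all non-deterministic machines, even those with two states. For finite-state machines, however, it misses by at most four steps. With one counter, it misses by a linear number.

The two results are consistent because of stopping. In Theorem 1, a long string is an exponentially unlikely event. Conditioning on it moves the hidden threshold into ever lower bands, about which the text has so far revealed nothing. One hidden variable therefore stays uncertain at every length. Once the length has been announced, continuing is certain, and the network has to keep paying for new hidden randomness with empty symbols.

## Limitations

Theorem 1 uses unbounded rational precision, and its networks are very large. It says nothing about what training finds. The lower bounds concern exact representation by models whose updates and output probabilities are piecewise affine. They do not cover softmax outputs, smooth activations or normalization layers. The constant in Theorem 2 depends on the network.

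## Ethics Statement

This work is mathematical and uses no data or human subjects.

## A Proof of Lemma 1

**Bounded depth.** PL functions of $N$ variables have networks whose depth depends only on $N$ (Wang and Sun, 2005; Arora et al., 2018). We recall the argument to check that the weights stay rational.

Every PL function is a difference of two maxima of rational affine functions. Consider a maximum of at least $N+2$ affine functions $f_i$. Radon's theorem, applied to their gradients, gives disjoint non-empty index sets with convex combinations that differ by a constant. Let $J$ be the set whose combination is no larger, and put $g=\max_{i\notin J}f_i$. At every point some $j\in J$ has $f_j\le g$. Pairing subsets that differ in this $j$ gives
$$\sum_{S\subseteq J}(-1)^{|S|}\max\bigl(\{g\}\cup\{f_j:j\in S\}\bigr)=0.$$
This expresses the full maximum through maxima of fewer functions.

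By induction, every PL function is an integer combination of maxima of at most $N+1$ rational affine functions. On bounded inputs, rescaled copies of $\sigma$ implement both the identity and $\max(0,\cdot)$. So $N$ saturated-sigmoid layers and an affine readout compute any finite list of PL functions on $[0,1]^N$.

**Pipelining.** Let $\mathbf x_t$ be the system's state after $t$ symbols, $F_v$ its update along a string $v$, and $G$ its output map. Add a dummy symbol whose update is the identity. Take an $N$-layer network that computes $(F_v(\mathbf x),G(F_v(\mathbf x)))$ for all strings $v$ of length $N+1$. At time $t$, the RNN holds:

1. the last $N$ symbols, in a one-hot shift register;
2. for $i=1,\dots,N$, layer $i$ of that network on input $\mathbf x_{t-i}$;
3. one block of neurons for each $v$ of length $N+1$. The block matching the last $N+1$ symbols holds $(\mathbf x_t,G(\mathbf x_t))$, and the others hold zero.

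Each part needs only one application of $\sigma$ per step. Layer 1 reads $\mathbf x_t$ by summing the blocks, and every later layer reads its predecessor.

Block $v$ applies $\sigma$ to the readout for $v$ from layer $N$, minus the number of mismatches between $v$ and the stored symbols followed by the new input. This number is affine in the register and the one-hot input. The readout lies in $[0,1]$, so any mismatch clears the block. The matching block receives $F_v(\mathbf x_{t-N})=\mathbf x_{t+1}$ and its output.

Initialize all parts as though only dummy symbols had been read. The matrix $\mathbf E$ sums the output parts of the blocks. ∎

## B Proof of Lemma 2

We use a floating-point representation. A continuous map cannot select an exponent abruptly, so we keep several overlapping choices, in the spirit of redundant number systems (Avizienis, 1961).

Call a PL function $f:\mathbb R_{\ge0}^n\to[0,1]$ **local** if, for some $C>1$:

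- $f(\mathbf z)$ is unchanged when every coordinate is clipped at $C$; and
- $f(\mathbf z)=0$ unless some coordinate lies in $(1/C,C)$.

Again put $\hat f(\mathbf z)=\max_kf(\Lambda^k\mathbf z)$. A PL function with values in $[0,1]$ that vanishes outside a shell is local.

If $f$ is local and $A$ is a non-negative rational matrix, then $\mathbf z\mapsto f(\mathbf zA)$ is local. For the first condition, a large enough coordinate of $\mathbf z$ pushes every coordinate to which it contributes above $C$. For the second, if a coordinate of $\mathbf zA$ lies in $(1/C,C)$, its largest summand comes from a coordinate of $\mathbf z$ that lies between two positive constants.

**Claim.** *There is a finite list $\Phi$ of functions $\hat f$, with $f$ local, such that every $\hat f$ with $f$ local is a PL function of $\Phi$.*

*Proof.* Choose PL functions $\chi$ and $\tau$ with values in $[0,1]$. Let $\chi$ be 1 on $[1,2]$ and 0 outside $(1/3,3)$. Let $\tau$ be 1 on $[1/3,3]$ and 0 outside $(1/4,4)$. For coordinates $q,r$ and $b\in\{1,2,4,\dots,\Lambda/2\}$, define
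$$X_{q,b}=\max_k\chi(b\Lambda^kz_q),\qquad Y_{q,b,r}=\max_k\min\bigl(4\tau(b\Lambda^kz_q),\,b\Lambda^kz_r\bigr).$$
Let $\Phi$ list all $X_{q,b}$ and $Y_{q,b,r}/4$. Note that $\max_bX_{q,b}=\mathbb 1[z_q>0]$.

A **chart** is a set $S$ of coordinates together with a choice of $b_q$ for each $q\in S$. Its **weight** is the minimum of the numbers $X_{q,b_q}$ for $q\in S$ and $1-\max_bX_{q,b}$ for $q\notin S$. This is a PL function of $\Phi$, and every $\mathbf z$ has a chart of weight 1.

Fix a chart, and suppose its weight at $\mathbf z$ is positive. Then $S$ is the support of $\mathbf z$. For each $q\in S$ there is a unique $s_q=b_q\Lambda^{k_q}$ with $m_q=s_qz_q\in(1/3,3)$. Since $\Lambda\ge16$, every other $k$ makes $\tau$ vanish. Thus
$$Y_{qr}:=Y_{q,b_q,r}=\min(4,s_qz_r),\qquad m_q=Y_{qq}.$$

We next raise the clipping level from 4 to any positive rational $C'$. For $q,r\in S$, write $s_q/s_r=2^h$, so that $s_qz_r=2^hm_r$. For $j\ge1$,
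$$\mathbb 1[h\ge j]=\sigma\bigl(3(2m_q-2^jY_{rq})\bigr).$$
Indeed, $2^jY_{rq}\le m_q$ when $h\ge j$, and $2^jY_{rq}\ge\min(8,2m_q)=2m_q$ otherwise. If $J\ge1$ and $2^J\ge3C'$, then
$$\min(C',s_qz_r)=\min\Bigl(C',\ \max\bigl(Y_{qr},\ \max_{1\le j\le J}\min(C'\,\mathbb 1[h\ge j],\,2^jm_r)\bigr)\Bigr).$$
No term of the maximum exceeds $s_qz_r$. Equality is attained by $Y_{qr}$ if $h\le0$, and by $j=\min(h,J)$ otherwise.

Now let $f$ be local. If $f(\Lambda^k\mathbf z)>0$, then $|k-k_q|$ is bounded by a constant for some $q\in S$. So $\hat f(\mathbf z)$ is a maximum of zero and a fixed finite set of terms $f(\Lambda^is_q\mathbf z/b_q)$. Each term depends only on $s_q\mathbf z$ clipped at a suitable $C'$. Hence $\hat f$ equals a PL function $F_{\text{chart}}$ of $\Phi$ wherever the chart has positive weight. Since $0\le\hat f\le1$,
$$\hat f=\max_{\text{charts}}\min(\text{weight},F_{\text{chart}})$$
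everywhere. ∎

To prove the lemma, consider minima of finitely many polynomials with non-negative rational coefficients, at least one of which is constant. On $\mathbb R^d_{\ge0}$, these minima are closed under $+$, $\times$ and $\min$. Their differences are closed under $+,-,\times$, and also under $\min$, because
$$\min(f-g,\,f'-g')=\min(f+g',\,f'+g)-(g+g').$$
Every capped function is therefore such a difference.

Let $\mathbf z$ list the monomials in $\xi$, including $z_0=1$ and $\xi$ itself, up to the largest degree occurring in the given capped functions. Each update or reset of $\xi$ multiplies $\mathbf z$ by a non-negative rational matrix. The system stores $\Phi(\mathbf z)$. Such matrices preserve locality, so the Claim makes the updates PL. Clipping them with $\sigma$ keeps them within the cube.

The given scale-free functions are PL functions of $\Phi(\mathbf z)$ by the Claim. A minimum of polynomials has the form $\min(c,\ell_1(\mathbf z),\dots,\ell_k(\mathbf z))$ with non-negative linear forms $\ell_i$. For $c>0$ it equals $c\hat f(\mathbf z)$, where
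$$f(\mathbf z)=\min\bigl(\chi(z_0),\,\ell_1(\mathbf z)/c,\,\dots,\,\ell_k(\mathbf z)/c\bigr)$$
is local: since $z_0=1$, only the unscaled term contributes to $\hat f$. The Claim thus covers the capped functions too. ∎

## C Proof of Lemma 3

Every continuous function of $\mathbf y/|\mathbf y|$ with values in $[0,1]$ can be approximated within any $\delta>0$ by a scale-free function. First approximate it on $1/2\le|\mathbf y|\le2\Lambda$ by a PL function with values in $[0,1]$. Let $f$ be the minimum of this function and a PL cutoff that is 1 for $1\le|\mathbf y|\le\Lambda$ and 0 unless $1/2<|\mathbf y|<2\Lambda$. Then $\hat f$ is the required approximation.

Let $\bar y(v)$ be the sum of $y_u/|\mathbf y|$ over strings $u$ with prefix $v$, and let $\bar y(v\,\mathrm{EOS})=y_v/|\mathbf y|$. Choose a rational $\delta>0$ so small that $\kappa=1-3\delta|\overline\Sigma|$ is positive and $\kappa^{2K}\ge1-\beta$. For $v\in\mathcal U$ and $a\in\overline\Sigma$, take a scale-free $\tilde\varphi_{va}$ within $\delta$ of
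$$\bar y(va)/\max(\bar y(v),\delta^{|v|}),$$
and put $\varphi_{va}=\max(0,\tilde\varphi_{va}-2\delta)/\kappa$. Order $\overline\Sigma$ and define the scale-free functions
$$r(a\mid v)=\min\Bigl(1,\sum_{a'\le a}\varphi_{va'}\Bigr)-\min\Bigl(1,\sum_{a'<a}\varphi_{va'}\Bigr).$$

Suppose $\bar y(v)\ge\delta^{|v|}$, as holds for $v=\langle\rangle$. Then $\sum_a\varphi_{va}\ge1$, so $r(\cdot\mid v)$ is a distribution. Also
$$r(a\mid v)\le\varphi_{va}\le\frac{\bar y(va)}{\kappa\,\bar y(v)},$$
and $r(a\mid v)>0$ implies $\bar y(va)>\delta\,\bar y(v)$. So the supposition holds at every reachable prefix, and the sampler stays within $\mathcal U$. Multiplying at most $2K$ factors gives $r_u\le\kappa^{-2K}y_u/|\mathbf y|$. ∎

## D Proof of Lemma 4

Let $\kappa_K=\max_q(M^K\mathbf 1)_q$ and $H=3K(d+1)$. Since $\kappa_K$ decays exponentially, we can choose $K\ge2$ with $H\kappa_K\le1/2$. Choose a rational $\lambda>1$ with $\lambda^K\le2$.

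**The proposal.** We use the fixed-share idea of Herbster and Warmuth (1998). For a state $q$ and $x\in\Sigma^j$, let $D_{j,q}(x)=(M_x\mathbf 1)_q/(M^j\mathbf 1)_q$. If the denominator is zero, let $D_{j,q}$ be uniform.

Generate a block by following a plan for its remaining $j$ symbols. Draw a plan before the first symbol, and redraw it before each later symbol with probability $1/K$. Each plan comes from one of $d+1$ equally likely sources: the $D_{j,q}$ and the uniform distribution. Let $V$ be the law of the block. It is positive and rational.

After any prefix $v$, the probability of drawing now from $D_{j,q}$ and never redrawing is at least $(1-1/K)^{K-1}/(K(d+1))\ge1/H$. Hence
$$M_x\mathbf 1\le H\,V(x\mid v)\,M^{|x|}\mathbf 1\qquad(|vx|=K).\tag{7}$$

**The surviving mass.** Define $\mathbf s$ at lengths $0$ and $K$ by property 1. In between, work backwards using the coordinatewise maximum
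$$\mathbf s(v)=\max_a\lambda\,\mathbf s(va)/V(a\mid v).$$
For every $|v|<K$, including $v=\langle\rangle$, unrolling the right-hand side and applying (7) gives
$$\max_{|vx|=K}\frac{\lambda^{|x|}M_vM_xM^K\mathbf 1}{V(x\mid v)}\le2H\kappa_K\,M_vM^{K-|v|}\mathbf 1\le M_vM^{K-|v|}\mathbf 1.$$
At the root, this bound is $\mathbf s(\langle\rangle)$. So property 2 holds everywhere, and $\mathbf s(v)\le M_vM^{K-|v|}\mathbf 1$, with equality at the root.

**The exiting mass.** By property 2, the loss $\mathbf s(v)-\sum_a\mathbf s(va)$ is non-negative. The total loss at $v$ and its descendants of length less than $K$ is
$$\mathbf s(v)-M_vM^{2K-|v|}\mathbf 1\ \le\ M_v\bigl(M^{K-|v|}-M^{2K-|v|}\bigr)\mathbf 1\ =\sum_{\substack{z\text{ extends }v\\K\le|z|<2K}}M_z\rho,$$
again with equality at the root.

Treat each coordinate $q$ separately, and give each string $z$ with $K\le|z|<2K$ the capacity $(M_z\rho)_q$. Process the nodes $v$ from longest to shortest, greedily assigning the loss at $v$ to unused capacity of strings that extend $v$. The displayed inequality guarantees that enough capacity remains. Equality at the root guarantees that all capacity is used.

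Let $\mathbf c(v,u)_q$ be the amount that $v$ assigns to $vu$. These amounts are non-negative and rational, and they satisfy properties 3 and 4. ∎
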